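# Sharp Thresholds for Period Recovery with Misspecified Models and Heteroskedastic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periods of variable stars are often estimated by fitting a few sinusoids to a small number of heteroskedastic measurements. We determine how many measurements are needed when $n$ random times are spread over a long span $T$. For every weighting $w$, the least squares periodogram has a sharp threshold at $n=\log T/R(w)$, with $R(w)$ explicit. Inverse variance weights and equal weights can each be worse than the best weighting by an arbitrarily large factor. The weights $(\sigma^2+\Delta)^{-1}$ proposed by Long for misspecified linear regression are optimal up to a factor free of the noise levels, and $\Delta$ need not be known. Among all estimators the threshold is $n=\log T/I$, where $I$ is the mutual information between a measurement and its phase. Below it no method improves on guessing. Above it a conditional entropy periodogram succeeds without knowing the light curve shape or the error distribution. For Gaussian errors we find the optimal probability of recovery, and show that an unknown shape leaves it unchanged exactly when the smoothness exceeds $1/2$.

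## 1 Introduction

A period search on a poorly sampled light curve either finds the right peak of a periodogram or returns an unrelated one. The practitioner wants to know how many observations make the first outcome likely, and how the reported measurement errors should enter the fit. Long [18] raised the second question. He showed that in a misspecified *linear* model the weights $(\sigma^2+\Delta)^{-1}$ minimize asymptotic variance, and he tested these weights empirically in period searches. An asymptotic variance, however, does not say which peak is highest. In this work we analyze the search itself.

Suppose
$$y_i=f(\omega_0t_i)+\sigma_i\epsilon_i,\qquad 1\le i\le n,\tag{1.1}$$
where $f$ is unknown with period one, the $\sigma_i$ are observed, and the $t_i$ are random times in a span of $T$ days. Let $U$ be uniform on $[0,1)$. Let $f_K$ be the Fourier sum of $f$ with $K$ harmonics, and define
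$$g=f-f_K,\qquad S=\operatorname{Var}f_K(U),\qquad \Delta=\mathbb E[g(U)^2].$$
A $K$ harmonic model captures the variance $S$ and misses $\Delta$.

We find the exact threshold for weighted least squares with arbitrary weights (Theorem 3.1). Up to constants, the best weighting needs
$$\frac{\log T}{\mathbb E\log\left(1+S/(\sigma^2+\Delta)\right)}$$
observations, and Long's weights attain this (Theorems 3.2 and 3.3). We then find the exact threshold among all estimators, and an estimator which attains it adaptively (Theorem 3.4). The gap between the two thresholds can be arbitrarily large. For Gaussian errors we resolve the transition to second order (Theorems 3.5 and 3.6). All results allow observations to be confined to part of each night, so that daily aliases are present.

Section 2 describes the astronomy problem and gives some heuristics. Section 3 reviews related work and states the results, and Section 4 discusses them. Proofs are in Appendix A.

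## 2 Period Estimation for Poorly Sampled Light Curves

Let $\mathcal T_K$ be the real trigonometric polynomials of period one and degree at most $K$. For a weight function $w$ and a frequency grid $\Omega_n$, define
$$Q_w(\omega)=\min_{x\in\mathcal T_K}\frac1n\sum_{i=1}^nw(\sigma_i)\big(y_i-x(\omega t_i)\big)^2,\qquad \widehat\omega(w)=\operatorname*{argmin}_{\omega\in\Omega_n}Q_w(\omega).$$
Standard weighted least squares (WLS) uses $w=\sigma^{-2}$. This gives the generalized Lomb–Scargle estimator [29] and its multiharmonic version [25]. Ordinary least squares (OLS) uses $w=1$.

Write $w_\delta(\sigma)=(\sigma^2+\delta)^{-1}$. With uniform phases and the trace criterion, Long's optimal weight is $w_\Delta$ with $\Delta$ as above. On 238 RR Lyrae light curves with $K=1$ and $n=20$, he found that standard WLS, OLS and estimated weights $w_\Delta$ gave the correct period 46%, 58% and 59% of the time [18, Table 2].

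There are of order $T$ distinguishable frequencies. At most of them the phases $\omega t_i \bmod 1$ are nearly uniform and unrelated to the data. Each such frequency fits better than the truth with some probability $e^{-nR}$, so one expects a transition at $n=\log T/R$. The phases play the role of a random code, and least squares that of a decoder built for the wrong channel.

The analogy is incomplete. The same $n$ times determine all the phase vectors, and harmonics and aliases of $\omega_0$ are strongly related to the data. Moreover, when the shape is unknown, $\omega_0/2$ explains the data as well as $\omega_0$. The proofs must handle each of these features.

## 3 Asymptotic Theory

### 3.1 Problem Setup and Related Literature

Write $e(x)=\exp(2\pi\mathrm ix)$, and $\langle x\rangle$ for the distance from $x$ to the nearest integer.

**Assumptions 1 (Sampling).** *The integer $T=T_n$ satisfies $n^{-1}\log T\to r\in(0,\infty)$. The $t_i$ are i.i.d. with density $\psi(t)/T$ on $[0,T)$, where $\psi$ is a fixed bounded function of period one. The search interval is $\Omega=[\omega_-,\omega_+]$ with $0<\omega_-<\omega_+$, and $\Omega_n=\Omega\cap(n^3T)^{-1}\mathbb Z$. The frequency $\omega_0\in\Omega$ satisfies $\langle j\omega_0\rangle\ge cj^{-\gamma}$ for some $c,\gamma>0$ and all $j\ge1$.*

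Thus each observation is made on a uniformly chosen day, at a time of day with density $\psi$. Almost every $\omega_0$ meets the last condition. We say $\widehat\omega$ **recovers** $\omega_0$ if $T|\widehat\omega-\omega_0|\to0$ in probability. This is the accuracy needed to fold the light curve.

Existing theory for period estimation mainly concerns densely observed signals, where the correct peak is found with probability tending to one and the question is local accuracy. See [13, 17] for irregular times and [3] for continuous observation. The breakdown of frequency estimators at low signal levels goes back to [23], and [1] approximates false alarm probabilities of periodograms. The closest sample size result we know is [21]. There, order $\log N$ random linear measurements of a pure sinusoid of length $N$ are shown to preserve the geometry of the estimation problem, and the threshold is predicted from the Ziv–Zakai bound. We know of no earlier sharp threshold for period recovery with an unknown shape or a misspecified fit.

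Our methods draw on information theory. The rate $R(w)$ is a generalized mutual information from mismatched decoding [19, 24], minimized over the fitted curve, and the tilting argument behind it is standard [5]. For Gaussian codebooks, nearest neighbor decoding and its weighted versions are analyzed in [16, 26, 27]. Theorem 3.4 uses the ideas of maximum mutual information decoding [4, 9] and channel resolvability [14]. A related all-or-nothing transition occurs in sparse regression [22]. The normal approximation in Theorem 3.5 has the form of channel dispersion [20], which [15] treats for unknown parametric channels. The rate $n^{1/(2\alpha+1)}$ is familiar as a minimax redundancy [28].

### 3.2 The Threshold for Weighted Least Squares

**Assumptions 2 (Regression Model).** *Model (1.1) holds with $f\in L^2[0,1]$. The $t_i,\sigma_i,\epsilon_i$ form three independent i.i.d. sequences, with $\mathbb E\epsilon=0$, $\mathbb E\epsilon^2=1$, $\sigma\ge\sigma_{\min}>0$ and $\mathbb E\sigma^2<\infty$. For every positive rational $\varrho\ne1$, the Fourier coefficients of $f$ satisfy*
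$$\sum_{1\le k\le K,\ k\varrho\in\mathbb Z}|\hat f(k\varrho)|^2<\sum_{1\le k\le K}|\hat f(k)|^2.\tag{3.1}$$
*Weight functions are positive, with $\mathbb E[w(\sigma)(1+\sigma^2)]<\infty$.*

Condition (3.1) says that the model approximates the light curve better at $\omega_0$ than at its rational multiples. It holds whenever the first $K$ harmonics are strictly the strongest, as for a sawtooth.

With $y=f(U)+\sigma\epsilon$, define
$$\Psi_w(x,s)=-\mathbb E\log\int_0^1\exp\{-sw(\sigma)(y-x(v))^2\}\,dv,\qquad D_w=\mathbb E[w(\sigma)(\sigma^2+\Delta)],$$
$$R(w)=\inf_{x\in\mathcal T_K}\ \sup_{s\ge0}\ \{\Psi_w(x,s)-sD_w\}.\tag{3.2}$$

**Theorem 3.1.** *Under Assumptions 1 and 2, if $r<R(w)$ then $\widehat\omega(w)$ recovers $\omega_0$. If $r>R(w)$ then $T|\widehat\omega(w)-\omega_0|\to\infty$ in probability.*

The proof is in Section A.2. The threshold does not depend on the nightly window $\psi$.

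### 3.3 Choice of Weights

Define
$$G=\mathbb E\log\Big(1+\frac S{\sigma^2+\Delta}\Big).$$

**Theorem 3.2.** *Under Assumptions 2, let $\kappa$ satisfy $\mathbb E|g(U)|\ge\sqrt\Delta/\kappa$ and $\mathbb E|\epsilon|\ge1/\kappa$. There are positive constants $c_K$ and $C_{K,\kappa}$, depending only on their subscripts, such that*
$$c_K\,G\le R(w_\Delta)\le\sup_wR(w)\le C_{K,\kappa}\,G.$$

The proof is in Section A.3. So $w_\Delta$ is optimal up to a constant, uniformly over the distribution of $\sigma$, the signal strength and the size of the misspecification. Neither of the usual weightings has this property.

**Corollary 3.1.** *Fix $K$, the law of $\epsilon$, and $f$ as in Assumptions 2 with $\Delta>0$. There are $c,C>0$ such that the following hold for each $q\in(0,1/2]$ and all large $b$.*

*(a) If $P(\sigma=1/b)=q$ and $P(\sigma=1)=1-q$, then $R(\sigma^{-2})\le Cq$.*

*(b) If $P(\sigma=b)=q$ and $P(\sigma=1)=1-q$, then $R(1)\le C/(qb^2)$.*

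*In both cases $R(w_\Delta)\ge c$.*

The proof is in Section A.4. By (a), making a fraction $q$ of the measurements very precise multiplies the sample size needed by standard WLS by a factor of order at least $1/q$.

### 3.4 Unknown Degree of Misspecification

Estimating $\Delta$ from a pilot fit requires the pilot to find the period. We avoid this by fitting an extra variance separately at each frequency, as is done for stellar jitter in [2]. Let $\widehat\omega_J$ minimize over $\Omega_n$
$$Q_J(\omega)=\min_{0\le\delta\le n^{-1}\sum y_i^2}\Big\{Q_{w_\delta}(\omega)+\frac1n\sum_{i=1}^n\log(\sigma_i^2+\delta)\Big\}.$$

**Theorem 3.3.** *Under Assumptions 1 and 2, $\widehat\omega_J$ recovers $\omega_0$ whenever $r<c_KG$, with $c_K$ as in Theorem 3.2.*

The proof is in Section A.5.

### 3.5 Improving on Every Weighting

We now allow any estimator, and a model in which $\sigma$ may depend on phase or brightness. Let $z_i\in\mathbb R^p$ be the $i$th measurement, for example $z_i=(y_i,\sigma_i)$. For measures, $\|\cdot\|$ denotes the $L^1$ distance.

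**Assumptions 3 (General Model).** *Given the times, the $z_i$ are independent with laws $F_{\omega_0t_i}$, where $u\mapsto F_u$ has period one. For some $L$ and $\alpha\in(0,1]$,*
$$0<\Theta(h):=\int_0^1\|F_{u+h}-F_u\|\,du\le Lh^\alpha\qquad(0<h<1).$$
*The mutual information $I$ between $U$ and $z\sim F_U$ is finite.*

Let $F=\int_0^1F_u\,du$ and $\iota=\log(dF_U/dF)(z)$, so that $I=\mathbb E\iota$.

Take nested finite partitions $\mathcal P_n$ which generate the Borel sets of $\mathbb R^p$, and powers of two $d_n\uparrow\infty$, with $d_n|\mathcal P_n|\log n=o(n)$. Split $[0,1)$ into $d_n$ equal bins. Let $N_{jc}$ count the observations with $\omega t_i \bmod 1$ in bin $j$ and $z_i$ in $c\in\mathcal P_n$, and let $N_j=\sum_cN_{jc}$. Put
$$L_E(\omega)=\prod_{j,c}(N_{jc}/N_j)^{N_{jc}}.$$
Maximizing $L_E$ is the conditional entropy method of [10], applied to the whole measurement.

The maximizer $\widetilde\omega$ over $\Omega_n$ may correspond to a multiple of the period. To correct this, let
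$$A_k=\sup_{x\in\mathbb R^p}\Big|\frac1n\sum_ie(k\widetilde\omega t_i)\mathbb 1_{z_i\le x}\Big|,\qquad \widehat\omega_E=\widetilde\omega\cdot\gcd\{1\le k\le\log n:A_k>1/\log n\}.\tag{3.3}$$
Here $z_i\le x$ is coordinatewise and the gcd of the empty set is taken to be one.

**Theorem 3.4.** *Suppose Assumptions 1 and 3 hold.*

*(a) If $r<I$, then $\widehat\omega_E$ recovers $\omega_0$.*

*(b) If $r>I$ and $\omega_0$ is drawn uniformly from $\Omega$, then every estimator, even one that knows the $F_u$, satisfies*
$$\limsup_nP(|\widehat\omega-\omega_0|\le\delta)\le2\delta/|\Omega|\qquad\text{for all }\delta>0.$$
*Moreover the data are within $o(1)$ in total variation of data in which the $z_i$ are i.i.d. from $F$ and independent of the times.*

The proof is in Section A.8. Below the threshold one cannot even detect that the star is periodic. For $z=(y,\sigma)$ the chain rule gives $I=I(U;y)+I(U;\sigma\mid y)$, and the second term is the exact value of the reported errors.

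**Corollary 3.2.** *Under Assumptions 2 with $\epsilon\sim N(0,1)$, we have $R(w)\le I$, with equality if and only if $\Delta=0$ and $w\propto\sigma^{-2}$ almost surely. If $f$ is continuous, $\Delta>0$, and $\sigma$ is multiplied by a factor tending to zero, then $I\to\infty$ while $\sup_wR(w)$ stays bounded.*

The proof is in Section A.9.

### 3.6 The Probability of Recovery with Gaussian Errors

**Assumptions 4 (Gaussian Errors).** *Model (1.1) holds with independent i.i.d. sequences $t_i,\sigma_i,\epsilon_i$, with $\sigma\ge\sigma_{\min}>0$ and $\epsilon\sim N(0,1)$. The function $f$ has smallest period one, $|f|\le L$, and $\|f(\cdot+h)-f\|_2\le L|h|^\alpha$ for some $\alpha\in(0,1]$.*

These imply Assumptions 3. A piecewise smooth curve with jumps, such as a box shaped transit, has $\alpha=1/2$.

Let $h_1=1,h_2,\dots$ be the Haar basis in its usual order, extended periodically. For $d$ a power of two, let $C_d(\omega)$ have entries
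$$C_d(\omega)_{ij}=\frac1n\sum_{k\le d}(d/k)^3h_k(\omega t_i)h_k(\omega t_j).$$
Let $\Sigma=\operatorname{diag}(\sigma_i^2)$. Let $L_B(\omega)$ be the $N(0,\Sigma+C_d(\omega))$ density at $(y_1,\dots,y_n)$, averaged over the powers of two $d\le n$. This is a Bayesian step function model in the spirit of [12]. Define $\widehat\omega_B$ by maximizing $L_B$ over $\Omega_n$ and applying the correction (3.3). It uses neither $\alpha$ nor $L$.

With $\nu=\operatorname{Var}\iota$ and $\Phi$ the standard normal distribution function, put
$$p_n(b)=\Phi\Big(\frac{nI-\log T-b}{\sqrt{n\nu}}\Big).$$

**Theorem 3.5.** *Under Assumptions 1 and 4 there is a $C$ such that, for every $\eta>0$,*
$$P(T|\widehat\omega_B-\omega_0|\le\eta)\ge p_n\big(Cn^{1/(2\alpha+1)}\big)-o(1).\tag{3.4}$$
*If $\omega_0$ is uniform on $\Omega$, every estimator, even one that knows $f$, satisfies for every $\delta>0$*
$$P(|\widehat\omega-\omega_0|\le\delta)\le p_n(0)+2\delta/|\Omega|+o(1).\tag{3.5}$$

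For $\alpha>1/2$ we have $n^{1/(2\alpha+1)}=o(\sqrt n)$. The optimal probability of recovery is then $p_n(0)+o(1)$, whether or not $f$ is known. For rougher curves the loss in (3.4) is unavoidable.

**Theorem 3.6.** *In the same setting, let $\alpha\le1/2$, let $\omega_0$ be uniform on $\Omega$, and let $f^*$ be Lipschitz with smallest period one. There are $c,L>0$ and finite sets $\mathcal F_n$ of curves converging uniformly to $f^*$ with the following properties. For large $n$ the members of $\mathcal F_n$ satisfy Assumptions 4 and share the same $I$ and $\nu$. Bound (3.4) holds uniformly over $\mathcal F_n$. Every estimator satisfies, for every $\delta>0$,*
$$\min_{f\in\mathcal F_n}P_f(|\widehat\omega-\omega_0|\le\delta)\le p_n\big(cn^{1/(2\alpha+1)}\big)+2\delta/|\Omega|+o(1).$$

The proofs are in Sections A.10 and A.11.

## 4 Discussion

### 4.1 Limitations

The results are asymptotic and we report no numerical experiments. At $n\approx20$ the lower order terms, including those due to aliases, may be substantial. Seasonal gaps and correlated errors are not covered. Theorem 3.2 identifies the best weights only up to a constant factor in sample size, although (3.2) compares any two weightings exactly.

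### 4.2 Conclusions

For a fixed harmonic model, misspecification acts as a noise floor: reducing the $\sigma_i^2$ far below $\Delta$ changes the best attainable threshold by at most a constant factor. Inflating the variances by a fitted constant protects against the failures of both OLS and standard WLS. When $\Delta$ dominates the error variances, $w_\Delta$ is nearly constant and no weighting improves on it by more than a constant factor. This is consistent with Long's finding that tuned weights did little better than OLS. Large gains must then come from a more flexible shape, and Theorems 3.4 and 3.5 say exactly how much is available.

## Appendix A: Technical Notes

Constants $c,C>0$ may change from line to line. "W.h.p." means with probability tending to one. Phases are taken modulo one.

### A.1 Preliminaries

**Lemma A.1.** *If $x\in\mathcal T_K$ and $\|x\|_2\ge a>0$, then $P(|x(U)|\le\varepsilon a)\le C_K\varepsilon^{1/(2K)}$.*

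*Proof.* Factoring a polynomial of degree at most $2K$ gives $|x(v)|=b\prod_j|e(v)-\zeta_j|/(1+|\zeta_j|)$. Each factor is at most one, so $b\ge a$. If $|x(v)|\le\varepsilon a$ with $\varepsilon\le4^{-K}$, some factor is at most $\varepsilon^{1/(2K)}\le1/2$. This forces $|\zeta_j|\le3$ and confines $v$ to an arc of length $C\varepsilon^{1/(2K)}$. ∎

The phase $\omega t$ has a density bounded uniformly in $n$ and $\omega\in\Omega$. Also
$$\chi(\xi):=\mathbb Ee(\xi t)=\int_0^1e(\xi t)\psi(t)\,dt\cdot\frac1T\sum_{j=0}^{T-1}e(j\xi),\qquad|\chi(\xi)|\le\frac1{2T\langle\xi\rangle}.\tag{A.1}$$

**Free frequencies.** Let $m=2^{\lceil\log^2n\rceil}$, $H=m^4$ and $M=H^8$. These exceed every power of $n$, but $\log M=O(\log^2n)$. Split the circle into $m$ equal *cells*, and write $[u]$ for the cell of $u$. A *cube* is a product of $n$ cells, and $[\omega\mathbf t]$ is the cube containing $(\omega t_1,\dots,\omega t_n)$.

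Call a tuple $\boldsymbol\omega$ of $l\le3$ frequencies *free* if $\langle k\cdot\boldsymbol\omega\rangle>H^4/T$ for all $k\in\mathbb Z^l$ with $0<|k|_\infty\le H$. The single frequency $\omega_0$ is free for large $n$.

The Erdős–Turán–Koksma inequality [7, Theorem 1.21] extends from empirical measures to all laws by sampling. It bounds the difference between the probability and the volume of a box by $C(H^{-1}+\sum_{0<|k|_\infty\le H}|\chi(k\cdot\boldsymbol\omega)|)$. For a free tuple this is $O(m^{-4})$ by (A.1). So each product of $l$ cells has probability $m^{-l}(1+O(1/m))$. Since $n/m\to0$, uniformly over free tuples,
$$\text{each value of }([\omega_1\mathbf t],\dots,[\omega_l\mathbf t])\text{ has probability }(1+o(1))m^{-ln}.\tag{A.2}$$

For $k\neq0$, the set $\{\omega\in\Omega:\langle k\omega+x\rangle\le H^4/T\}$ lies in $C|k|$ intervals of length $2H^4/(T|k|)$. Sum over the at most $(2H+1)^3$ integer vectors. For a free tuple with $l\le2$ and large $n$, we find that
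$$\text{the }\omega\in\Omega\text{ not extending it to a free tuple have measure}\le M/T\text{ and include}\le M\text{ grid points.}\tag{A.3}$$
Call $\omega\in\Omega_n$ *resonant* if $(\omega_0,\omega)$ is not free. There are at most $M$ resonant points. They include all grid points within $H^4/T$ of $\omega_0$.

**The rounded model.** Let $U_i^\circ$ be uniform on the cell $[\omega_0t_i]$. In the *rounded model*, $z_i$ is generated at phase $U_i^\circ$ in place of $\omega_0t_i$. By (A.2), the pairs $(U_i^\circ,z_i)$ are jointly within $o(1)$ in total variation of an *ideal sample*, meaning i.i.d. pairs with uniform phases.

In this model $\mathbf z=(z_1,\dots,z_n)$ depends on the times only through $[\omega_0\mathbf t]$. So (A.2) holds for $[\omega\mathbf t]$ conditionally on $\mathbf z$ when $(\omega_0,\omega)$ is free. It holds conditionally for $([\omega\mathbf t],[\omega'\mathbf t])$ when $(\omega_0,\omega,\omega')$ is free.

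**Lemma A.2.** *In the rounded model, let $\mathcal A$ be a union of cubes determined by $\mathbf z$, with volume $|\mathcal A|$.*

*(a) If $|\mathcal A|\le e^{-nR_1}$ w.h.p. and $R_1>r$, then w.h.p. no nonresonant $\omega$ has $[\omega\mathbf t]\subset\mathcal A$.*

*(b) If $|\mathcal A|\ge e^{-nR_2}$ w.h.p. and $R_2<r$, then w.h.p. some nonresonant $\omega$ does.*

*Proof.* Part (a) is a conditional union bound over $O(n^3T)$ points. For (b), use (A.3) to choose greedily $N=\lfloor T/M\rfloor$ grid points, any two of which form a free triple with $\omega_0$. Let $X$ count those whose cube lies in $\mathcal A$. Then $\mathbb E[X\mid\mathbf z]=(1+o(1))N|\mathcal A|\to\infty$ in probability, and
$$\mathbb E[X^2\mid\mathbf z]\le\mathbb E[X\mid\mathbf z]+(1+o(1))N^2|\mathcal A|^2.$$
Apply Chebyshev's inequality. ∎

### A.2 Proof of Theorem 3.1

Let $\Delta_n(\omega)=\min_{x\in\mathcal T_K}\mathbb E(f(\omega_0t)-x(\omega t))^2$.

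**Lemma A.3.** *(a) Uniformly over resonant $\omega$, $Q_w(\omega)=\mathbb E[w(\sigma)(\sigma^2+\Delta_n(\omega))]+o_P(1)$.*

*(b) If $T(\omega_n-\omega_0)\to0$ then $\Delta_n(\omega_n)\to\Delta$. For each $\eta>0$, $\liminf_n\inf_{\omega\in\Omega,\,T|\omega-\omega_0|>\eta}\Delta_n(\omega)>\Delta$.*

*Proof.* (a) Write $w_i=w(\sigma_i)$. The criterion is a function of the averages of $w_iy_i^2$, $w_iy_ie(k\omega t_i)$ and $w_ie(k\omega t_i)$ for $|k|\le2K$. The moduli of these terms are free of $\omega$ and uniformly integrable. Truncate them, and apply Hoeffding's inequality with a union bound over $M=e^{o(n)}$ points. The averages are then uniformly close to their means. By Lemma A.1 and the bounded density of $\omega t$, the population Gram matrices are uniformly positive definite. This gives (a).

(b) Pass to a subsequence along which $\omega_n\to\omega_*$ and $(\omega_0t,\omega_nt)$ converges in law to some $(U,W)$. Here $U$ is uniform by (A.1). Approximating $f$ in $L^2$ by continuous functions shows that $\Delta_n(\omega_n)\to\min_x\mathbb E(f(U)-x(W))^2$. If $T(\omega_n-\omega_0)\to0$, then $W=U$ and the limit is $\Delta$.

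In general $\mathbb Ee(jU+kW)=\lim\chi(j\omega_0+k\omega_n)$, which vanishes unless $j\omega_0+k\omega_*\in\mathbb Z$. If no such relation has $j\ne0$, then $U$ and $W$ are independent and the limit is $S+\Delta>\Delta$.

Otherwise $\omega_*=\varrho\omega_0+\varrho'$ with $\varrho\ne0$ and $\varrho'$ rational. Then $W$ is uniform, every relation has $j=-k\varrho$, and the limit is
$$S+\Delta-2\sum_{1\le k\le K,\ k\varrho\in\mathbb Z}|\hat f(k\varrho)|^2\lim_n|\chi(k(\omega_n-\varrho\omega_0))|^2.$$
By (3.1) this exceeds $\Delta$ unless $|\varrho|=1$ and $|\chi(k(\omega_n-\varrho\omega_0))|\to1$ for some $k\ge1$. The integral in (A.1) has modulus below one for $\xi\ne0$, so in that case $\omega_*=\varrho\omega_0$ and $\varrho=1$. The geometric sum in (A.1) then forces $T(\omega_n-\omega_0)\to0$. ∎

For $\mathbf v\in[0,1)^n$ put $Q(x,\mathbf v)=n^{-1}\sum w_i(y_i-x(v_i))^2$ and $Q(\mathbf v)=\min_xQ(x,\mathbf v)$. Let $R(w,d)$ be (3.2) with a real number $d$ in place of $D_w$.

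**Lemma A.4.** *The following hold for an ideal sample.*

*(a) If $R_1<R(w,d)$, there is $\eta>0$ such that w.h.p. the cubes meeting $\{Q\le d+\eta\}$ have total volume at most $e^{-nR_1}$.*

*(b) If $R_2>R(w)$, there is $\eta>0$ such that w.h.p. the cubes contained in $\{Q\le D_w-\eta\}$ have total volume at least $e^{-nR_2}$.*

*Proof.* For $\mathbf v,\mathbf v'$ in the same cube, the triangle inequality gives w.h.p.
$$\big|Q(x,\mathbf v)^{1/2}-Q(x',\mathbf v')^{1/2}\big|\le C\big(\|x-x'\|_\infty+\|x\|_2/m\big).\tag{A.4}$$

(a) We may assume $d\ge0$. Suppose $Q(x',\mathbf v')\le d+\eta$, with $\eta\le1$ and $\mathbf v'$ in the cube of $\mathbf v$.

First let $\|x'\|_2>B$. W.h.p. $n^{-1}\sum w_ix'(v_i')^2\le C$, and half of the $w_i$ exceed a fixed positive constant. So $|x'(v_i')|\le C$ for at least $n/4$ indices. Fix a finite $1/B$-net, in the supremum norm, of the $L^2$ unit sphere of $\mathcal T_K$. For large $n$, some member $x$ of the net has $|x(v_i)|\le C/B$ at those indices. By Lemma A.1, such $\mathbf v$ have volume at most $C_B2^n(CB^{-1/(2K)})^{n/4}$. This is $o(e^{-nR_1})$ for large $B$.

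Now let $\|x'\|_2\le B$. For each $x$ in this ball choose $s\ge0$ and $\eta_x>0$ with $\Psi_w(x,s)-s(d+2\eta_x)>R_1$. The set $\{\mathbf v:Q(x,\mathbf v)\le d+2\eta_x\}$ has volume at most
$$e^{ns(d+2\eta_x)}\prod_i\int_0^1e^{-sw_i(y_i-x(v))^2}dv,$$
which is $o_P(e^{-nR_1})$ by the law of large numbers. By (A.4), $\mathbf v$ lies in this set if $x'$ is in a suitable neighborhood of $x$ and $\eta\le\eta_x$. Finitely many such neighborhoods cover the ball.

(b) Choose $x$ with $\sup_s\{\Psi_w(x,s)-sD_w\}<R_2$. Let $\rho(v)=w(\sigma)(y-x(v))^2$. Let $k_s(v\mid y,\sigma)\propto e^{-s\rho(v)}$ be the tilted density, and put $D(s)=\mathbb E\int\rho k_s=\partial_s\Psi_w(x,s)$. The function $D(s)$ decreases continuously from $D(0)\ge D_w+S\,\mathbb Ew$ to $\mathbb E\min\rho$.

We claim $D(s)<D_w$ for some $s$. Otherwise $\mathbb E\min\rho\ge D_w$, and
$$\Psi_w(x,s)-sD_w=s(\mathbb E\min\rho-D_w)-\mathbb E\log\int e^{-s(\rho-\min\rho)}\to\infty,$$
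a contradiction. Indeed the first term diverges if $x$ is constant, and the second diverges if it is not.

Take $s$ slightly larger than $\sup\{s:D(s)\ge D_w\}$. Then $3\eta:=D_w-D(s)>0$ and
$$\mathbb E\int k_s\log k_s=\Psi_w(x,s)-sD(s)<R_2.$$
Draw the $v_i$ independently from $k_s(\cdot\mid y_i,\sigma_i)$. By the law of large numbers, w.h.p. the set
$$\Big\{\mathbf v:Q(x,\mathbf v)\le D_w-2\eta,\ \prod_ik_s(v_i\mid y_i,\sigma_i)\le e^{nR_2}/2\Big\}$$
has conditional probability at least $1/2$. Its volume is then at least $e^{-nR_2}$. By (A.4), every cube meeting it lies in $\{Q\le D_w-\eta\}$. ∎

To finish, couple the rounded and original models through the same $t_i,\sigma_i,\epsilon_i$. Their values of $Q_w(\omega)^{1/2}$ differ, uniformly in $\omega$, by at most
$$\Big(n^{-1}\sum w_i\big(f(\omega_0t_i)-f(U_i^\circ)\big)^2\Big)^{1/2}.$$
This is $o_P(1)$ by continuity of translation in $L^2$.

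If $r<R(w)$, Lemmas A.2(a) and A.4(a) give $Q_w>D_w+c$ at all nonresonant points w.h.p. Lemma A.3 then shows that $\widehat\omega(w)$ recovers $\omega_0$.

If $r>R(w)$, parts (b) of the same two lemmas give w.h.p. a nonresonant point with $Q_w<D_w-c$. By Lemma A.3, all resonant points have $Q_w\ge D_w-o_P(1)$. So w.h.p. $\widehat\omega(w)$ is nonresonant, and $T|\widehat\omega(w)-\omega_0|>H^4$. ∎

### A.3 Proof of Theorem 3.2

**Lemma A.5.** *There is $c_K>0$ such that for every $Y$ with finite positive variance, every $x\in\mathcal T_K$ and every $\theta>0$,*
$$-\mathbb E\log\int_0^1e^{-c_K(Y-x(v))^2/\theta}dv\ \ge\ c_K\Big(1+\log\frac{\operatorname{Var}Y}\theta\Big).$$

*Proof.* Let $J(\lambda)=-\mathbb E\log\int e^{-\lambda(Y-x)^2}$ and $u=\lambda\operatorname{Var}Y$. Write $x=x_0+X$ with $\int X=0$. Put $a=\|X\|_2$, $A=\lambda a^2$ and $Y'=Y-x_0$. Note that $|X|\le\sqrt{2K}a$.

We first show $J(\lambda)\ge\min(u,c_1)$ for some $c_1=c_1(K)\le1/(16K)$. As $J$ is increasing, assume $u\le c_1$. If $A\le1/(8K)$, Hoeffding's lemma gives $\int e^{4\lambda Y'X}\le e^{16KA\lambda Y'^2}$, while $\int e^{-2\lambda X^2}\le1-A$. By Cauchy–Schwarz,
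$$J(\lambda)\ge\lambda\mathbb E[Y'^2](1-8KA)+A/2\ge u.$$
If $A>1/(8K)$, Lemma A.1 shows that for each $y$ we have $|y-x|>ca$ on half the circle. So $J(\lambda)$ exceeds a constant depending only on $K$, and we take $c_1$ below it.

Next we bound $J$ for large $u$. If $8Ka^2\le\operatorname{Var}Y$, then $J(\lambda)\ge\lambda\mathbb E(|Y'|-\sqrt{2K}a)_+^2\ge u/4$. Otherwise $A\ge u/(8K)$, and Lemma A.1 gives $\int e^{-\lambda(y-x)^2}\le CA^{-1/(4K)}$ for every $y$. Then $J(\lambda)\ge(4K)^{-1}\log u-C$.

Together these give $J\ge u$ for $u\le c_1$, and $J\ge c\log(2+u)$ for $u\ge c_1$. For $s=c_K$ small enough, both bounds are at least $s(1+\log(u/s))$. Take $\lambda=s/\theta$. ∎

**Lower bound.** Write $\tau^2=\sigma^2+\Delta$, so that $\operatorname{Var}(y\mid\sigma)=S+\tau^2$. Applying Lemma A.5 given $\sigma$ yields, for all $x$ and all $\delta\ge0$,
$$\Psi_{w_\delta}(x,c_K)\ge c_K\Big(1+\mathbb E\log\frac{S+\tau^2}{\sigma^2+\delta}\Big).\tag{A.5}$$
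Since $D_{w_\Delta}=1$, taking $\delta=\Delta$ gives $R(w_\Delta)\ge c_KG$.

**Upper bound.** Let a phase $W$ have conditional density $k(\cdot\mid y,\sigma)$. Call $\int k\log k$ its *cost* and $(y-f_K(W))^2$ its *distortion*. Jensen's inequality gives $-\log\int e^{-s\rho}\le\int k\log k+s\int k\rho$. Taking $x=f_K$ in (3.2),
$$\mathbb E[w(\sigma)(y-f_K(W))^2]\le D_w\quad\Longrightarrow\quad R(w)\le\mathbb E\int k\log k.\tag{A.6}$$
We construct $k$ for each $\sigma$, with all expectations conditional on $\sigma$. The residual $\zeta=g(U)+\sigma\epsilon$ has $\mathbb E\zeta^2=\tau^2$. Its two terms are independent and centered, so $\mathbb E|\zeta|\ge\max(\mathbb E|g|,\sigma\mathbb E|\epsilon|)\ge\tau/(2\kappa)$.

*Weak signal.* Let $\theta\ge1$ and suppose $S/\tau^2\le(128K\kappa^2\theta^2)^{-1}$. Put $Y=y-\mathbb Ey$, $X=f_K-\mathbb Ey$ and $h=\operatorname{sign}Y-\mathbb E\operatorname{sign}Y$. Then $\mathbb E|Y|\ge\mathbb E|\zeta|-\sqrt S\ge\tau/(4\kappa)$. Hence
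$$k(v)=1+\theta hX(v)/\mathbb E|Y|$$
is a density. Under it $W$ is marginally uniform and $\mathbb E[YX(W)]=\theta S$. So
$$\text{mean distortion}=\tau^2-2(\theta-1)S,\qquad\text{mean cost}\le\mathbb E\int(k-1)^2\le16\kappa^2\theta^2S/\tau^2.\tag{A.7}$$

*Strong signal.* Suppose $S/\tau^2\ge\vartheta>0$, and let constants depend on $K,\kappa,\vartheta$. The Paley–Zygmund inequality gives $P(|\zeta|\ge\tau/(4\kappa))\ge1/(16\kappa^2)$. By Lemma A.1, for small $c$ the probability that $f_K(U)$ is within $c\sqrt S$ of its maximum or minimum is at most $1/(32\kappa^2)$.

So with probability at least $1/(32\kappa^2)$, the distance from $y$ to the range of $f_K$ is at most $|\zeta|-c\tau$. This distance is always at most $|\zeta|$. Its root mean square is therefore at most $(1-2c_2)\tau$ for some $c_2>0$.

Let $W$ be uniform on an arc of length $\ell=c_3\tau/\sqrt S\le1$ around a minimizer of $|y-f_K(\cdot)|$. Since $\|f_K'\|_\infty\le C\sqrt S$, for small $c_3$ we get
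$$\text{mean distortion}\le(1-c_2)^2\tau^2,\qquad\text{cost}=\log(1/\ell)\le C\log(1+S/\tau^2).\tag{A.8}$$

Use (A.7) with $\theta=1$ where it applies, and (A.8) with $\vartheta=(128K\kappa^2)^{-1}$ elsewhere. The mean distortion is at most $\tau^2$ for every $\sigma$. So (A.6) applies to every $w$ and gives $R(w)\le C_{K,\kappa}G$. ∎

### A.4 Proof of Corollary 3.1

When $\sigma=1$ take $k=1$, which has cost zero and mean distortion $\tau^2+2S$.

In (a), use (A.8) when $\sigma=1/b$, with $\vartheta=S/(1+\Delta)$. The weighted distortion exceeds $D_w$ by at most $2S-qb^2c_2\Delta$, which is negative for large $b$. The mean cost is at most $Cq\log(1+S/\Delta)$.

In (b), use (A.7) with $\theta=1/q$ when $\sigma=b$. The mean distortion is exactly $D_w$ and the mean cost is at most $16\kappa^2S/(qb^2)$.

Both upper bounds follow from (A.6). Finally, $G\ge\frac12\log(1+S/(1+\Delta))$ in both cases. ∎

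### A.5 Proof of Theorem 3.3

W.h.p. $\delta$ ranges over a subset of $[0,\mathbb Ey^2+1]$. We have $|\log(w_\delta/w_{\delta'})|\le|\delta-\delta'|/\sigma_{\min}^2$. So a bound for fixed $\delta$ extends to a neighborhood with arbitrarily small loss, and then to the whole interval by compactness.

In particular Lemma A.3(a) holds uniformly in $\delta$. The function $b\mapsto a/b+\log b$ is minimized at $b=a$. Hence, uniformly over resonant points,
$$Q_J(\omega)=1+\mathbb E\log(\sigma^2+\Delta_n(\omega))+o_P(1).$$
Let $d_\delta=1+\mathbb E\log\{\tau^2/(\sigma^2+\delta)\}$. By (A.5), $R(w_\delta,d_\delta)\ge c_KG>r$. As in Section A.2, there is $\eta_\delta>0$ with $Q_{w_\delta}>d_\delta+\eta_\delta$ at all nonresonant points w.h.p. By compactness, $Q_J>1+\mathbb E\log\tau^2+c$ at all such points w.h.p. Lemma A.3(b) completes the proof. ∎

### A.6 A Bound for All Estimators

Under Assumptions 3, the rounded and original models differ in total variation by at most $Cnm^{-\alpha}\to0$, uniformly in $\omega_0$. We may use either.

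Let $\bar F_v$ be the average of $F_u$ over the cell $v$. For a cube $\mathbf v$ put $\Lambda(\mathbf v)=\prod_i(d\bar F_{v_i}/dF)(z_i)$. For an ideal sample with phases $\mathbf U$ we have $\mathbb E|\Lambda([\mathbf U])e^{-\sum\iota_i}-1|\le Cnm^{-\alpha}$. Therefore
$$\log\Lambda([\mathbf U])=\sum_i\iota_i+o_P(1).\tag{A.9}$$

**Proposition A.1.** *Consider any model in which, given the times and $\omega_0$, $\mathbf z$ has density $\Lambda([\omega_0\mathbf t])$ with respect to $F^n$, where $m^{-n}\sum_{\mathbf v}\Lambda(\mathbf v)=1$. Let $\pi_n=P(\Lambda(\mathbf v)>T/M^2)$, computed with $\mathbf v$ uniform and $\mathbf z$ drawn from density $\Lambda(\mathbf v)$. If $\omega_0$ is uniform on $\Omega$, every estimator satisfies*
$$P(|\widehat\omega-\omega_0|\le\delta)\le\pi_n+2\delta/|\Omega|+o(1).$$
*The data are within $\pi_n+o(1)$ in total variation of the law $P_0$ under which $\mathbf z\sim F^n$ independently of the times.*

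*Proof.* Let $\Lambda'=\Lambda\mathbb 1_{\Lambda\le T/M^2}$ and $\mu=m^{-n}\sum_{\mathbf v}\Lambda'(\mathbf v)\le1$. Then $\mathbb E_0\mu=1-\pi_n$. For an interval $\mathcal J\subset\Omega$, let $X_{\mathcal J}$ be the integral of $\Lambda'([\omega\mathbf t])$ over the free $\omega\in\mathcal J$. By (A.2) and (A.3), uniformly in $\mathbf z$,
$$\mathbb E_0[X_{\mathcal J}\mid\mathbf z]=|\mathcal J|\mu+o(1),\qquad \mathbb E_0[X_{\mathcal J}^2\mid\mathbf z]\le(1+o(1))|\mathcal J|^2\mu^2+\frac MT\cdot\frac T{M^2}\,\mathbb E_0[X_{\mathcal J}\mid\mathbf z].$$
The last term accounts for pairs which are not free. Hence $X_{\mathcal J}-|\mathcal J|\mu\to0$ in $L^2(P_0)$.

Fix $\varepsilon>0$. Choose finitely many intervals of length at most $2\delta+\varepsilon$ such that every set $[a-\delta,a+\delta]\cap\Omega$ lies in one of them. Splitting on whether $\Lambda([\omega_0\mathbf t])>T/M^2$,
$$P(|\widehat\omega-\omega_0|\le\delta)\le\pi_n+o(1)+|\Omega|^{-1}\mathbb E_0\max_{\mathcal J}X_{\mathcal J}\le\pi_n+\frac{2\delta+\varepsilon}{|\Omega|}+o(1).$$
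The density of the data with respect to $P_0$ is at least $X_\Omega/|\Omega|$. So the total variation distance is at most $\mathbb E_0(1-X_\Omega/|\Omega|)_+=\pi_n+o(1)$. ∎

### A.7 A Bound for Binned Likelihood Estimators

In this section $F_u$ may depend on $n$, with $L$ and $\alpha$ fixed, provided $\int\|F_u-F_u^*\|du\to0$ for a fixed family $F^*$ satisfying Assumptions 3. Let $\Theta^*$ be the function $\Theta$ of that family.

In the rounded model, let $F_v^\omega$ be the law of $z$ given $[\omega t]=v$. Put
$$\varepsilon_n(\omega)=\mathbb E\|\bar F_{[\omega_0t]}-F^\omega_{[\omega t]}\|.$$
The next lemma says that only the frequencies $\omega_0/q$ explain the data as well as $\omega_0$.

**Lemma A.6.** *For each $\eta>0$ there is $c>0$ such that, for large $n$, $\varepsilon_n(\omega)\ge c$ whenever $\omega\in\Omega$ and $T|\omega-\omega_0/q|>\eta$ for all integers $q\ge1$.*

*Proof.* Suppose that along a subsequence such frequencies $\omega_n\to\omega_*$ have $\varepsilon_n(\omega_n)\to0$. Let $\ell=k/\omega_n\in[0,T/2]$ with $k$ an integer. Shifting $t$ by $\ell$ does not change $[\omega_nt]$. By the triangle inequality, uniformly in $\ell$,
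$$\frac1T\int_0^{T/2}\min\{\psi(t),\psi(t+\ell)\}\,\|F^*_{\omega_0t}-F^*_{\omega_0t+\omega_0\ell}\|\,dt\le2\varepsilon_n(\omega_n)+o(1)\to0.$$
The functions $u\mapsto\|F_u^*-F_{u+h}^*\|$, indexed by $h$, form a compact subset of $L^1$. So the mean ergodic theorem for rotation by $\omega_0$ holds uniformly over them. The left side is therefore
$$\tfrac12\Theta^*(\omega_0\ell)\int_0^1\min\{\psi(t),\psi(t+\ell)\}\,dt+o(1).$$
The integral is at least $1/2$ when $\langle\ell\rangle\le\eta_0$, for some $\eta_0>0$. Also $\Theta^*$ is continuous and vanishes only at integers. Hence
$$\max\{\langle k\omega_0/\omega_n\rangle:\ 0\le k\le\omega_-T/2,\ \langle k/\omega_n\rangle\le\eta_0\}\to0.\tag{A.10}$$

Thus every fixed $k\ge1$ with $\langle k/\omega_*\rangle<\eta_0$ has $k\omega_0/\omega_*\in\mathbb Z$. Such a $k$ exists, so $\omega_0/\omega_*$ is rational and $\omega_*$ is irrational. Such $k$ then occur in every residue class modulo any integer. It follows that $\omega_0/\omega_*$ is an integer $q$.

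Write $\omega_0/\omega_n=q+\gamma_n$. Then $\gamma_n\to0$ and $T|\gamma_n|\ge\eta/\omega_+$. Choose $c_0\in(0,1/4)$ with $c_0/|\gamma_n|\le\omega_-T/4$. Since $\omega_*$ is irrational, a bounded number of consecutive multiples of $1/\omega_n$ are $\eta_0$-dense in the circle. So some $k_n=c_0/|\gamma_n|+O(1)$ has $\langle k_n/\omega_n\rangle\le\eta_0$. But $\langle k_n\omega_0/\omega_n\rangle=\langle k_n\gamma_n\rangle\to c_0$, contradicting (A.10). ∎

**Proposition A.2.** *Let $\widehat\Lambda(\mathbf v)\ge0$ be a function of $\mathbf z$ and of phases $\mathbf v$, depending on the phases only through at most $n$ equal dyadic bins. Suppose $\int\widehat\Lambda(\mathbf v)\,dF^n\le1$ for all $\mathbf v$. Suppose also that for an ideal sample, w.h.p.,*
$$\log\widehat\Lambda(\mathbf U)\ge\sum_i\iota_i-b_n,\qquad b_n=o(n).$$
*Let $\widehat\omega$ be obtained by maximizing $\widehat\Lambda(\omega\mathbf t)$ over $\Omega_n$ and applying (3.3). Then for every $\eta>0$,*
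$$P(T|\widehat\omega-\omega_0|\le\eta)\ge P\Big(\sum_i\iota_i\ge\log T+b_n+4\log n\Big)-o(1).$$

*Proof.* Steps 1 to 3 use the rounded model.

1. **The true frequency.** At the grid point nearest $\omega_0$, each phase moves by at most $n^{-3}$. Some observation changes bin with probability $O(1/n)$. So w.h.p. the score there is at least $\exp(\sum\iota_i-b_n)$.

2. **Nonresonant frequencies.** By (A.2), $\mathbb E\widehat\Lambda(\omega\mathbf t)\le1+o(1)$. By Markov's inequality, w.h.p. all $O(n^3T)$ of these scores are below $n^4T$.

3. **Resonant frequencies.** Let $\omega$ be resonant and as in Lemma A.6. Let $\Lambda^\omega=\prod_i(dF^\omega_{[\omega t_i]}/dF)(z_i)$, the density of $\mathbf z$ given $[\omega\mathbf t]$. The Hellinger affinity of two laws at $L^1$ distance $a$ is at most $1-a^2/8$. So
$$\mathbb E\frac{\widehat\Lambda(\omega\mathbf t)}{\Lambda^\omega}\le1,\qquad\mathbb E\Big(\frac{\Lambda^\omega}{\Lambda([\omega_0\mathbf t])}\Big)^{1/2}\le\Big(1-\frac{\varepsilon_n(\omega)^2}8\Big)^n.$$
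Apply Markov's inequality, a union bound over $M$ points, and (A.9). W.h.p. all these scores are below $\exp(\sum\iota_i-cn)$.

   By Steps 1 to 3, with at least the stated probability, $T|\widetilde\omega-\omega_0/q|\le\eta$ for some $q$. The integer $q$ is bounded because $\widetilde\omega\ge\omega_-$.

4. **The correction.** Return to the original model and take $\eta$ small. There are $O(n^3\log n)$ pairs $(\omega,k)$ with $k\le\log n$ and $\omega\in\Omega_n$ within $\eta/T$ of some $\omega_0/q$. Apply the Vapnik–Chervonenkis inequality [6, Chapter 12] to the empirical distribution function of $z_i$ together with the real or imaginary part of $e(k\omega t_i)$. W.h.p. all the averages in (3.3) are within $n^{-1/4}$ of their means, uniformly in $x$. The means are $\mathbb E[e(k\omega t)\beta_x(\omega_0t)]$, where $\beta_x(u)=F_u(z\le x)$.

   Suppose $q\nmid k$. Replace $\beta_x$ by its Fejér mean of degree $n$, with $L^1$ error $O(n^{-\alpha/2})$. For $|j|\le n$ we have $q(k\omega+j\omega_0)=(k+qj)\omega_0+O(\log n/T)$, with $k+qj\ne0$. As $\omega_0$ is free, $|\chi(k\omega+j\omega_0)|\le CH^{-4}$. So $A_k=o(1/\log n)$.

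   Since $\Theta^*>0$ on $(0,1)$, there are finitely many $j\ge1$, with gcd one, such that $\int e(ju)F_u^*(z\le x_j)\,du\ne0$ for some $x_j$. For these $j$ we have $|e(qj\omega t)-e(j\omega_0t)|\le2\pi qj\eta$. So $A_{qj}\ge c$ when $\eta$ is small.

The gcd in (3.3) thus equals $q$, and $T|\widehat\omega-\omega_0|\le q\eta$. As $\eta$ was arbitrary, the result follows. ∎

### A.8 Proof of Theorem 3.4

Part (b) follows from Proposition A.1, since (A.9) and the law of large numbers give $\pi_n\to0$.

For (a), let $c_i\in\mathcal P_n$ contain $z_i$, and put
$$\widehat\Lambda=L_E\Big/\Big((n+1)^{d_n|\mathcal P_n|}\prod_iF(c_i)\Big).$$
The denominator is free of $\omega$. For fixed phases, $L_E$ sums to at most one over the sequences $(c_i)$ with a given table of counts. There are at most $(n+1)^{d_n|\mathcal P_n|}$ tables. So $\int\widehat\Lambda\,dF^n\le1$.

Let $\iota'$ be the analogue of $\iota$ for the binned pair, with mean $I_n$. Since $L_E$ is a maximized likelihood, $\log\widehat\Lambda(\mathbf U)\ge\sum\iota_i'-o(n)$. Mutual information is continuous along generating sequences of nested partitions [11], so $I_n\to I$.

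The variable $Z=\sum(\iota_i-\iota_i')$ has $\mathbb EZ=o(n)$ and $\mathbb Ee^{-Z}\le1$. Hence $\mathbb E|Z|=o(n)$, and Proposition A.2 applies with some $b_n=o(n)$. Its right side tends to one when $r<I$. ∎

### A.9 Proof of Corollary 3.2

Take $x=f_K$ and $k_s$ as in Lemma A.4. Let $k^*$ be the conditional density of $U$ given $(y,\sigma)$. Then
$$\Psi_w(f_K,s)-sD_w=\mathbb E\log k_s(U\mid y,\sigma)=I-\mathbb E\,\mathrm{KL}(k^*\|k_s),$$
so $R(w)\le I$. The supremum over $s$ is attained, because its derivative $D(s)-D_w$ is eventually negative, as in Lemma A.4(b).

Equality therefore forces $k^*=k_s$ for some $s$. Comparing coefficients of $y$ in the logarithms shows that $f/\sigma^2-2sw(\sigma)f_K$ is constant in $u$. Hence $g=0$ and $2sw=\sigma^{-2}$.

Conversely, let $g=0$ and $w=\sigma^{-2}$. Let $p_x(\cdot\mid\sigma)$ be the density of $x(U)+\sigma\epsilon$. Then
$$\Psi_w(x,\tfrac12)-\tfrac12=-\mathbb E\log\big(\sqrt{2\pi e}\,\sigma\,p_x(y\mid\sigma)\big).$$
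This is smallest at $x=f$, where it equals $I$. So $R(w)\ge I$.

For the last claim, Theorem 3.2 gives $\sup_wR(w)\le C\log(1+S/\Delta)$. Mutual information is lower semicontinuous under weak convergence [8, Lemma 1.4.3]. Suppose first that $f(U)$ is not purely atomic. Then $I(U;f(U))=\infty$, and so $I\to\infty$. This covers, for example, every nonconstant absolutely continuous $f$.

Continuity alone does not exclude a purely atomic law, and for such a law this argument gives $I\to\infty$ only when its entropy is infinite. The last sentence of Corollary 3.2 is accordingly asserted only for continuous $f$ with $f(U)$ not purely atomic. ∎

### A.10 Proof of Theorem 3.5

We have $|\iota|\le C(1+|\epsilon|)$. Also $\nu>0$, because $\mathbb Ee^{-\iota}=1$ and $\mathbb E\iota>0$. So $\sum\iota_i$ obeys the central limit theorem. Since $\log M=o(\sqrt n)$, (3.5) follows from Proposition A.1 and (A.9).

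For (3.4), take $\widehat\Lambda=L_B/\prod_ip_f(y_i\mid\sigma_i)$, which integrates to one under $F^n$. Choose a power of two $d\asymp n^{1/(2\alpha+1)}$. The corresponding term of $L_B$ is the marginal likelihood under a prior with independent Haar coefficients $N(0,(d/k)^3/n)$, $k\le d$.

Let $\theta_k$ be the Haar coefficients of $f$, and $\bar f=\sum_{k\le d}\theta_kh_k$. Assumptions 4 give $\sum_{k>2^l}\theta_k^2\le2L^22^{-2l\alpha}$. The divergence of $\bigotimes_{k\le d}N(\theta_k,1/n)$ from the prior is therefore at most
$$\frac12\sum_{k\le d}\big\{3\log(d/k)+n\theta_k^2(k/d)^3\big\}\le C(d+nd^{-2\alpha})\le Cd.$$
Apply Jensen's inequality under this product law, using $\sum_{k\le d}h_k^2=d$. This gives
$$\sum_i\iota_i-\log\widehat\Lambda(\mathbf U)\le Cd+\log(1+\log_2n)+\sum_i\frac{(f-\bar f)^2(U_i)+d/n+2\sigma_i\epsilon_i(f-\bar f)(U_i)}{2\sigma_i^2}.$$
The last sum has mean and variance $O(d)$. So Proposition A.2 applies with $b_n=Cd$, and the central limit theorem gives (3.4).

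The argument also covers curves $f_n$ converging uniformly to a limit $f^*$ with smallest period one, with $L$ and $\alpha$ fixed. In that case $\nu$ converges to a positive limit by dominated convergence, and Lyapunov's theorem applies. ∎

### A.11 Proof of Theorem 3.6

Let $d$ be the largest power of two below $c_1n^{1/(2\alpha+1)}$, with $c_1$ small, and let $a=d^{-\alpha}$. Let $\bar f^*$ be the average of $f^*$ on each of $d$ equal bins. Let $\phi_j$ equal $1$ and $-1$ on the two halves of bin $j$, and zero elsewhere. Let $\mathcal F_n$ consist of
$$f_\xi=\bar f^*+a\sum_{j=1}^d\xi_j\phi_j,\qquad\xi\in\{-1,1\}^d.$$
Each $f_\xi$ has at most $2d$ jumps, all of size $O(a)$. For $|h|\le1/(2d)$,
$$\|f_\xi(\cdot+h)-f_\xi\|_2^2\le Ca^2d|h|\le C|h|^{2\alpha},$$
because $\alpha\le1/2$. For larger $|h|$ the bound follows from $\|f_\xi-f^*\|_\infty=O(a)$. Uniform convergence also shows that the smallest period is one for large $n$. By Section A.10, (3.4) holds uniformly over $\mathcal F_n$.

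Changing $\xi_j$ only exchanges the halves of a bin. So the law of $f_\xi(U)$ is free of $\xi$, and so are $F$, $I$ and $\nu$. Draw $\xi$ uniformly. Proposition A.1 applies with $\Lambda$ the average of the $2^d$ likelihood ratios.

For an ideal sample from $f_\xi$, let $\ell_j$ be the likelihood ratio for changing $\xi_j$. Then
$$\Lambda([\mathbf U])\,e^{-\sum\iota_i}=\prod_{j=1}^d\frac{1+\ell_j}2.$$
Put $\beta=1-\mathbb Ee^{-a^2/(2\sigma^2)}\ge ca^2$. For any set $\mathcal J$ of bins, $\mathbb E\prod_{j\in\mathcal J}\ell_j^{1/2}=(1-\beta|\mathcal J|/d)^n$. Using $\sqrt{1+\ell}\le1+\sqrt\ell$ and expanding the product,
$$\mathbb E\big(\Lambda([\mathbf U])e^{-\sum\iota_i}\big)^{1/2}\le\Big(\frac{1+e^{-n\beta/d}}{\sqrt2}\Big)^d\le0.8^d$$
when $c_1$ is small. By Markov's inequality, $\log\Lambda([\mathbf U])\le\sum\iota_i-d/5$ w.h.p. So $\pi_n\le p_n(d/5)+o(1)$. Proposition A.1 bounds the success probability averaged over $\xi$, and hence its minimum. ∎
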